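# DENSITY OF NONDEGENERATE EQUILIBRIA FOR ALMOST ALL QUADRATIC PERTURBATIONS OF SMOOTH GAMES WITH A BOUNDED SHARED FEASIBLE SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a generalized Nash equilibrium problem with shared inequality constraints, the solutions of the Fritz John (FJ) system are usually nonisolated. A Newton-type method started near an equilibrium may therefore converge to a different FJ point, and we ask whether that point is an equilibrium. Let the problem functions have locally Lipschitz continuous second-order derivatives. No convexity is assumed. We perturb the objectives and the constraints by polynomials of degree at most two, taken from an open set on which the feasible sets are uniformly bounded. Outside a set of perturbations of Hausdorff codimension at least one, every equilibrium is shown to be a limit of nondegenerate equilibria. These satisfy the Karush-Kuhn-Tucker conditions with strict complementarity, and all FJ points near them are equilibria. Consequently, arbitrarily close to any equilibrium with suitable multipliers, there are relatively open sets of starting points from which two known Newton-type methods converge quadratically to an equilibrium. Density also holds for a residual set of $C^2$-games with bounded feasible set. Examples show that "residual" cannot be replaced by "open and dense", that affine perturbations do not suffice, and that the multipliers cannot be prescribed.

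*2020 Mathematics Subject Classification.* 90C31, 90C33, 91A10, 49M15.

*Key words and phrases.* Generalized Nash equilibrium problem, Fritz John system, nondegenerate equilibrium, transversality, LP-Newton method, constrained Levenberg-Marquardt method.

## 1. Introduction

In a generalized Nash equilibrium problem (GNEP) with shared constraints, each of $N\ge2$ players chooses a block $x^\nu\in\mathbb R^{n_\nu}$ of a vector $x\in\mathbb R^n$. Given the remaining blocks $x^{-\nu}$, player $\nu$ faces the problem

$$\theta_\nu(x^\nu,x^{-\nu})\to\min_{x^\nu}\quad\text{s.t.}\quad g(x^\nu,x^{-\nu})\le0. \tag{1.1}$$

We identify the game with the $C^2$-map $f=(\theta_1,\dots,\theta_N,g_1,\dots,g_m):\mathbb R^n\to\mathbb R^\ell$, where $\ell:=N+m$. Its feasible set is $X(f):=\{x\mid g(x)\le0\}$. An *equilibrium* is a point $x$ such that $x^\nu$ is a global solution of (1.1) for every $\nu$. Each equilibrium is an *FJ point*, i.e., the $x$-part of a solution $z=(x,\mu^1,\dots,\mu^N)$ of the Fritz John (FJ) system

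$$\begin{gathered}\mu_0^\nu\nabla_{x^\nu}\theta_\nu(x)+\sum_{i=1}^m\mu_i^\nu\nabla_{x^\nu}g_i(x)=0,\qquad \sum_{i=0}^m\mu_i^\nu=1,\\ \mu^\nu\ge0,\quad g(x)\le0,\quad \mu_i^\nu g_i(x)=0\qquad(\nu=1,\dots,N,\ i=1,\dots,m).\end{gathered} \tag{1.2}$$

Dorsch, Jongen and Shikhman [4] proposed working with (1.2) because equilibria that violate the Karush-Kuhn-Tucker (KKT) conditions can survive all small perturbations of $f$. They proved that the FJ points, together with suitable multipliers, generically form a Lipschitz manifold. The equilibrium set itself may have kinks and boundary points and need not be closed [5]. Fischer and Herrich [9] showed that a full row rank condition holds at all solutions of (1.2) for an open and dense set of games. For sufficiently smooth data, this gives local quadratic convergence of the LP-Newton method [7] and the constrained Levenberg-Marquardt method [13] to *some* solution of (1.2).

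These results leave two questions open. If the methods are started near an equilibrium, can their limit be expected to be an equilibrium? And can a typical game have a part of its equilibrium set that stays away from all equilibria satisfying the KKT conditions?

We answer both questions for games with bounded feasible set. In Section 2 we define nondegenerate equilibria. They are KKT points, and every FJ point near one of them is an equilibrium. Those with a given set of $k$ active constraints form a manifold of dimension

$$d_k:=\sum_{\nu=1}^N\min\{n_\nu,k\}-k. \tag{1.3}$$

Our main result, Theorem 5.1, concerns the games $f+p$. Here $f$ has locally Lipschitz continuous second-order derivatives, and $p$ runs through an open set of polynomial maps of degree at most two on which the feasible sets are uniformly bounded. For almost every $p$, the nondegenerate equilibria are dense, and of full $d_k$-dimensional measure, among the equilibria with any given set of $k$ active constraints. Thus the second question has a negative answer. The first has a positive answer for suitable open sets of starting points, though the choice of multipliers matters (Example 6.3).

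Earlier results on generic nondegeneracy treat situations in which degenerate solutions can be perturbed away. This applies to nonlinear programs [20] and to normalized equilibria with fixed weights [19]. It also applies to polynomial GNEPs in which the players have independently chosen generic constraints. For these, Nie, Ranestad and Tang [18] showed that the FJ points are finite in number and are KKT points, and Jing, Tang, Zhao and Zhou [12] obtained generic second-order sufficiency. With shared constraints, degenerate equilibria cannot be removed. Nor is it enough to know that well-behaved points are dense among the FJ points, because the equilibria may form a nowhere dense subset of these (Example 6.1). Global optimality for all players has to be retained during the approximation.

Section 2 studies nondegenerate equilibria and the two methods near them. Section 3 introduces a transversality condition that holds for almost all quadratic perturbations. Section 4 contains two approximation results, which are combined in Section 5. Three examples in Section 6 show the limits of the result.

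We use the following notation. Norms are Euclidean unless stated otherwise, and $\operatorname{cl}$ denotes closure. For an index set $S$, the subscript $S$ selects components of a vector or rows of a matrix. The space $\mathcal D$ of all games carries the Whitney $C^2$-topology [10]. For a closed ball $K$, the set $\mathcal D_K:=\{f\in\mathcal D\mid X(f)\subset\operatorname{int}K\}$ is open. The union $\mathcal D_b$ of these sets consists of the games with bounded feasible set. We write $f\in C^{2,1}$ if the second-order derivatives of $f$ are locally Lipschitz continuous. The space of polynomial maps $\mathbb R^n\to\mathbb R^\ell$ of degree at most two is denoted by $\mathcal P$. A subset of $\mathcal P$ is *thin* if its Hausdorff dimension is at most $\dim\mathcal P-1$. Finally, $\mathcal H^d$ is the $d$-dimensional Hausdorff measure, and $C$ denotes constants that may change from line to line.

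## 2. Newton-type methods near nondegenerate equilibria

Let $f\in\mathcal D_K$. For $u\in\mathbb R^{n_\nu}$ we set

$$\varphi_0^\nu(x;u):=\theta_\nu(x^\nu+u,x^{-\nu})-\theta_\nu(x),\qquad \varphi_i^\nu(x;u):=g_i(x^\nu+u,x^{-\nu})\quad(i=1,\dots,m),$$

$$\Delta_\nu(x;u):=\max_{0\le i\le m}\varphi_i^\nu(x;u),\qquad a_i^\nu(x):=\nabla_u\varphi_i^\nu(x;0).$$

A point $x\in X(f)$ is called

- a *weak equilibrium* if $\Delta_\nu(x;u)\ge0$ for all $\nu$ and $u$;
- a *strict equilibrium* if $\Delta_\nu(x;u)>0$ for all $\nu$ and $u\ne0$;
- a *firm equilibrium* if there is $\kappa>0$ such that $\Delta_\nu(x;u)\ge\kappa\|u\|^2$ for all $\nu$ and $u$ with $(x^\nu+u,x^{-\nu})\in K$.

At a strict equilibrium, $x^\nu$ is the unique global solution of (1.1) for each $\nu$. Firm equilibria are strict, equilibria are weak equilibria, and weak equilibria are FJ points by Gordan's theorem. Weak equilibria resemble the quasi-equilibria of Debreu [3]. We denote the set of equilibria by $E(f)$ and the closed set of weak equilibria by $W(f)$. Within $\mathcal D_K$, all equilibrium notions in this section depend only on the restriction of $f$ to $K$.

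Whenever a set $A\subseteq\{1,\dots,m\}$ is under consideration, we write $k:=|A|$ and $I:=\{0\}\cup A$. The matrix with rows $a_i^\nu(x)^\top$, $i\in I$, is denoted by $a^\nu(x)$.

A matrix $a\in\mathbb R^{(k+1)\times d}$ is *balanced* if $a^\top\mu=0$ for some vector $\mu>0$ and any $\min\{d,k\}$ of its rows are linearly independent. Its rank is then $\min\{d,k\}$.

**Lemma 2.1.**

(a) *Let $a$ be balanced, and let $\mu\ge0$ be a nonzero vector with $a^\top\mu=0$ and support $S$. Then $\ker a_S=\ker a$. If $k\ge d$, this kernel is trivial. If $k\le d$, then $\mu$ is positive and unique up to scaling.*

(b) *For any matrix $a$ there is $C$ such that all matrices $b$ of the same rank that are sufficiently close to $a$ satisfy*
$$\operatorname{dist}[u,\ker b]\le C\|bu\|,\qquad \operatorname{dist}[\mu,\ker b^\top]\le C\|b^\top\mu\|\qquad\text{for all }u,\mu.$$
*If $a$ is balanced, so are all such $b$ sufficiently close to $a$.*

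(c) *For $\mu>0$, the balanced matrices are dense in $\{b\mid b^\top\mu=0\}$.*

*Proof.* (a) If $k\le d$, then $\ker a^\top$ is a line spanned by a positive vector. If $k\ge d$, the rows of $a_S$ are dependent, so there are more than $d$ of them and they span $\mathbb R^d$.

(b) The positive singular values of $b$ are bounded away from zero, which gives both estimates. By the second estimate, a positive vector in $\ker a^\top$ is close to a positive vector in $\ker b^\top$. Independence of rows is an open property.

(c) Any $k$ rows can serve as free coordinates on this subspace. Hence each of the finitely many independence requirements holds on an open dense subset. □

To state a transversality requirement, we define
$$J_Af(x):=(g_A(x),f'(x))\in\mathbb R^k\times\mathbb R^{\ell\times n}.$$
Let $M$ be a submanifold of $\mathbb R^{\ell\times n}$. We say that $f$ is *transversal to $(A,M)$ at $x$* if either $J_Af(x)\notin\{0\}\times M$, or the range of $(J_Af)'(x)$ and $\{0\}\times T_{f'(x)}M$ together span the whole space.

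For $B\in\mathbb R^{\ell\times n}$ and $S\subseteq\{0,\dots,m\}$, let $B_S^\nu$ be the submatrix formed by the columns of player $\nu$ and the rows indexed by $S$. Here $0$ refers to $\theta_\nu$ and $i\ge1$ to $g_i$, so that $a^\nu(x)=f'(x)_I^\nu$. A *rank manifold* is a set
$$\{B\mid \operatorname{rank}B^\nu_{S_\nu}=r_\nu\ \text{ for }\nu=1,\dots,N\}.$$
Different players use disjoint entries of $B$, so this is a smooth semialgebraic submanifold. Let $M_A$ be the rank manifold with $S_\nu=I$ and $r_\nu=\min\{n_\nu,k\}$. The codimension of $\{0\}\times M_A$ is $k+\sum_\nu\max\{n_\nu-k,0\}=n-d_k$.

Now let $x\in X(f)$ have the active set $A=\{i\mid g_i(x)=0\}$.

**Condition 1.** *The matrices $a^1(x),\dots,a^N(x)$ are balanced.*

**Condition 2.** *The point $x$ is a strict equilibrium. For every $\nu$ and every FJ multiplier $\mu^\nu$ at $x$, the matrix $\sum_i\mu_i^\nu\nabla_u^2\varphi_i^\nu(x;0)$ is positive definite on $\ker a^\nu(x)$.*

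**Condition 3.** *The game $f$ is transversal to $(A,M_A)$ at $x$.*

We call $x$ a *nondegenerate equilibrium* if Conditions 1–3 hold, and denote the set of these points by $R(f)$. The subsets of $R(f)$ and $W(f)$ with active set $A$ are $R_A(f)$ and $W_A(f)$.

Condition 1 implies the KKT conditions with strict complementarity. It also implies the linear independence constraint qualification for each player with $n_\nu\ge k$. If $k\le\min_\nu n_\nu$, then $d_k=(N-1)k$, which is the dimension found for the nondegenerate case in [4].

**Lemma 2.2.** *A firm equilibrium that satisfies Condition 1 also satisfies Condition 2.*

*Proof.* Fix $\nu$, a multiplier $\mu$, and a nonzero $v\in\ker a$, where $a:=a^\nu(x)$. Then $k<n_\nu$, and the range of $a$ is the orthogonal complement of $\mu_I$. Put $h_i:=\frac12v^\top\nabla_u^2\varphi_i^\nu(x;0)v$ and $c:=\sum_{i\in I}\mu_ih_i$. The vector $(c-h_i)_{i\in I}$ is orthogonal to $\mu_I$, so it equals $aw$ for some $w$. Thus $\varphi_i^\nu(x;tv+t^2w)=ct^2+o(t^2)$ for all $i\in I$. The remaining functions $\varphi_i^\nu$ are negative near $u=0$. Firmness gives $c\ge\kappa\|v\|^2>0$. □

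The next lemma derives the full row rank condition of [9] from transversality.

**Lemma 2.3.** *Let $z$ solve (1.2), let $A$ be the active set at $x$, and let $S_\nu$ be the support of $\mu^\nu$. Let $M$ be the rank manifold for $S_1,\dots,S_N$ that contains $f'(x)$. If $f$ is transversal to $(A,M)$ at $x$, then the Jacobian of the functions*
$$\sum_{i\in S_\nu}\mu_i^\nu a_i^\nu(x),\qquad \sum_{i\in S_\nu}\mu_i^\nu-1\quad(\nu=1,\dots,N),\qquad g_A(x)$$
*with respect to $(x,\mu^1_{S_1},\dots,\mu^N_{S_N})$ has full row rank at $z$.*

*Proof.* Consider a left null vector with blocks $\alpha^\nu$, $\beta_\nu$, and $\gamma$. The multiplier columns give $a_i^\nu(x)^\top\alpha^\nu+\beta_\nu=0$ for $i\in S_\nu$. Summation with the weights $\mu_i^\nu$ yields $\beta_\nu=0$. Hence $a:=f'(x)^\nu_{S_\nu}$ satisfies $a\alpha^\nu=0$ and $a^\top\mu^\nu_{S_\nu}=0$.

The tangent vectors at $a$ to the matrices of the same rank have the form $Ua+aV$. Therefore the linear functional
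$$L(v,B):=\gamma^\top v+\sum_\nu(\mu^\nu_{S_\nu})^\top B^\nu_{S_\nu}\alpha^\nu$$
vanishes on $\{0\}\times T_{f'(x)}M$. The $x$-columns show that $L$ vanishes on the range of $(J_Af)'(x)$. Transversality gives $L=0$, so $\gamma$ and all $\alpha^\nu$ vanish. □

We next show that nondegenerate equilibria are stable and are surrounded by equilibria within the set of FJ points.

**Proposition 2.4.** *Let $\bar x\in R_A(f)$, and let $f^j\in\mathcal D_K$ converge to $f$ in $C^2(K)$.*

(a) *If $x^j$ is an FJ point of $f^j$ and $x^j\to\bar x$, then $x^j$ is a strict equilibrium of $f^j$ for large $j$. In particular, all FJ points of $f$ near $\bar x$ are strict equilibria.*

(b) *For large $j$ there are points $x^j\in R_A(f^j)$ with $x^j\to\bar x$.*

(c) *Near $\bar x$, the set $R_A(f)$ is a $C^1$-manifold of dimension $d_k$.*

*Proof.* (a) Suppose the assertion fails. Along a subsequence, there are a player $\nu$ and vectors $u^j\ne0$ with $\varphi_i^j(u^j)\le0$ for all $i$. Here $\varphi_i^j$ denotes $\varphi_i^\nu(x^j;\cdot)$ for the game $f^j$. The deviations $u^j$ lead to feasible points, which lie in $K$. Since $\bar x$ is strict, it follows that $u^j\to0$.

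We may assume that $u^j/\|u^j\|\to v$ and that multipliers $\mu^j$ of player $\nu$ at $x^j$ converge to a multiplier $\mu$ at $\bar x$. If $\mu_i>0$, then $\varphi_i^j(0)=0$ for large $j$, and so $a_i^\nu(\bar x)^\top v\le0$. Because $\sum_i\mu_ia_i^\nu(\bar x)=0$, these inequalities are equalities. Lemma 2.1(a) gives $v\in\ker a^\nu(\bar x)$.

The function $L_j:=\sum_i\mu_i^j\varphi_i^j$ satisfies $L_j(0)=0$, $\nabla L_j(0)=0$, and $L_j(u^j)\le0$. By Taylor's formula, $\sum_i\mu_i\,v^\top\nabla_u^2\varphi_i^\nu(\bar x;0)v\le0$. This contradicts Condition 2.

(b) The maps $J_Af^j$ converge to $J_Af$ in $C^1(K)$. Condition 3 and the implicit function theorem provide points $x^j\to\bar x$ with $J_Af^j(x^j)\in\{0\}\times M_A$. Consider any such sequence and let $j$ be large. Then $x^j$ is feasible with active set $A$, and Condition 1 holds by Lemma 2.1(b). Thus $x^j$ is an FJ point, and it is strict by (a). For players with $n_\nu>k$, the unique multipliers and the kernels converge, so Condition 2 persists. Condition 3 is an open property. Hence $x^j\in R_A(f^j)$.

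(c) The same argument with $f^j=f$ shows that $R_A(f)$ coincides near $\bar x$ with the transversal preimage $(J_Af)^{-1}(\{0\}\times M_A)$. □

Following [9], we write (1.2) as $F(z)=0$, $z\in\Omega$, with
$$F(z):=\Big(\sum_{i=0}^m\mu_i^\nu a_i^\nu(x),\ \sum_{i=0}^m\mu_i^\nu-1,\ \big(\min\{-g_i(x),\mu_i^\nu\}\big)_{i=1}^m\Big)_{\nu=1}^N$$
and $\Omega:=\{z\mid g(x)\le0,\ \mu^1,\dots,\mu^N\ge0\}$. Let $F'(z)$ be the Jacobian of a smooth piece of $F$ that is active at $z$. At $z\in\Omega$ with $F(z)\neq0$, the LP-Newton method chooses $z^+\in\Omega$ by minimizing $\gamma$ subject to
$$\|F(z)+F'(z)(z^+-z)\|\le\gamma\|F(z)\|^2,\qquad \|z^+-z\|\le\gamma\|F(z)\|. \tag{2.1}$$
The constrained Levenberg-Marquardt method instead minimizes
$$\|F(z)+F'(z)(z^+-z)\|^2+\|F(z)\|^2\|z^+-z\|^2$$
over $z^+\in\Omega$. Any fixed norms may be used in these subproblems.

The convergence rate in the next theorem is known [7, 9, 13]. We repeat the short argument because we need to locate the limit.

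**Theorem 2.5.** *Let $f\in\mathcal D_K\cap C^{2,1}$ and $\bar x\in R_A(f)$. Let $\bar z$ be a solution of (1.2) with $x$-part $\bar x$ and $\bar\mu_i^\nu>0$ for all $\nu$ and $i\in I$. Then, for every starting point in $\Omega$ sufficiently close to $\bar z$, each of the two methods terminates at, or converges quadratically to, a solution of (1.2) whose $x$-part is a strict equilibrium.*

*Proof.* Near $\bar z$, the minima in $F$ equal $-g_i(x)$ for $i\in A$ and $\mu_i^\nu$ for $i\notin A$. So $F'$ is Lipschitz continuous there. After repeated components are deleted, $F'(\bar z)$ has full row rank by Lemma 2.3 with $M=M_A$.

Hence, for every $z$ near $\bar z$, there is a zero $\hat z$ of $F$ with $\|\hat z-z\|\le C\|F(z)\|$. It belongs to $\Omega$ because all $\bar\mu_0^\nu$ are positive. Comparison with $\hat z$ shows that the step of either method satisfies (2.1) with $\gamma\le C$. This gives $\|F(z^+)\|\le C\|F(z)\|^2$.

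For a starting point $z^0$ close to $\bar z$, the residuals are therefore at least halved in each step. The iterates stay within $C\|z^0-\bar z\|$ of $\bar z$ and reach or converge to a solution $z^\infty$. Moreover,
$$\|z^{j+1}-z^\infty\|\le C\|F(z^{j+1})\|\le C\|F(z^j)\|^2\le C\|z^j-z^\infty\|^2.$$
Proposition 2.4(a) completes the proof. □

## 3. A transversality condition

We use the following facts from semialgebraic geometry [2, 6].

- Sets defined by first-order formulas in polynomial inequalities are semialgebraic, and each is a finite union of smooth semialgebraic submanifolds.
- A nonempty semialgebraic set $G$ satisfies $\dim(\operatorname{cl}G\setminus G)<\dim G$.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- The domain of a semialgebraic map has a finite cylindrical cell decomposition such that the map is continuous on each cell.

The first lemma is a jet transversality statement, proved by the usual dimension count. Related estimates of Hausdorff dimension for linear perturbations appear in [11].

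**Lemma 3.1.** *Let $f\in C^{2,1}$, let $A\subseteq\{1,\dots,m\}$, and let $M\subseteq\mathbb R^{\ell\times n}$ be a smooth semialgebraic submanifold. For all $p\in\mathcal P$ outside a thin set, $f+p$ is transversal to $(A,M)$ at every point.*

*Proof.* Let $\Sigma$ be the semialgebraic set of those $\pi\in\mathcal P$ that are not transversal to $(A,M)$ at $0$. We describe $\pi$ by $v=\pi(0)$, $B=\pi'(0)$, and the Hessians $H_1,\dots,H_\ell$ of its components. Let $v_A$ and $B_A$ be the parts corresponding to $g_A$. Then $\pi\in\Sigma$ means that $v_A=0$, $B\in M$, and
$$\eta^\top B_A+\sum_{r=1}^\ell\zeta_rH_r=0 \tag{3.1}$$
for some unit vector $(\eta,\zeta)$. Here $\zeta$ is a matrix with rows $\zeta_r$ that is normal to $M$ at $B$.

If $\zeta=0$, the rows of $B_A$ are dependent. Together with $v_A=0$, this has codimension $k+\max\{n-k+1,0\}\ge n+1$.

The tuples $(v,B,\eta,\zeta)$ with $v_A=0$, $B\in M$, and $\zeta\ne0$ form a semialgebraic set of dimension at most
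$$(\ell-k+\dim M)+(k+\operatorname{codim}M-1)=\ell+\ell n-1.$$
For each such tuple, (3.1) consists of $n$ independent linear equations for the Hessians. Indeed, if $\zeta_r\ne0$, then $H\mapsto\zeta_rH$ maps the symmetric matrices onto $\mathbb R^n$. Altogether, $\dim\Sigma\le\dim\mathcal P-n-1$.

Let $T_xf\in\mathcal P$ be the second-order Taylor polynomial of $f(x+\cdot)$ at $0$. Every exceptional $p$ has the form $(\pi-T_xf)(\cdot-x)$ with $(x,\pi)\in\mathbb R^n\times\Sigma$. This expression is locally Lipschitz continuous in $(x,\pi)$, so its image is thin. □

The second lemma turns an approximation of the Jacobian $f'(x)$ into an approximation of the point $x$. Transversality to semialgebraic sets of jets is also used in the theory of local Pareto optima, see [15]. We give a direct argument that needs only one derivative of $J_Af$.

**Lemma 3.2.** *Let $G\subseteq\mathbb R^{\ell\times n}$ be semialgebraic. Then $\operatorname{cl}G$ is a finite union of smooth semialgebraic submanifolds $M$ with the following property. If a game $f$ is transversal to $(A,M)$ at $x$ and $J_Af(x)\in\{0\}\times M$, then $x$ is a limit of points $y$ with $J_Af(y)\in\{0\}\times G$.*

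*Proof.* Choose a semialgebraic map $s:\operatorname{cl}G\times(0,1)\to G$ with $\|s(B,t)-B\|<t$. Take a cylindrical decomposition on whose cells $s$ is continuous. Over each base cell in $\operatorname{cl}G$, the lowest cell has the form $\{0<t<\tau(B)\}$ with a continuous positive function $\tau$. We split the base cells into smooth semialgebraic submanifolds $M$.

Let $f$ and $x$ be as stated. There are a neighborhood $U$ of $f'(x)$ in $M$ and $t_0>0$ such that $s$ is continuous on $U\times(0,t_0)$. The map $(y,B)\mapsto J_Af(y)-(0,B)$ on $\mathbb R^n\times U$ is a submersion at its zero $(x,f'(x))$. Hence it has a continuous local right inverse $e\mapsto(y(e),B(e))$ with $y(0)=x$.

For small $t>0$, the continuous map
$$e\mapsto\big(0,\ s(B(e),t)-B(e)\big)$$
sends the ball $\{\|e\|\le t\}$ into itself. By Brouwer's theorem it has a fixed point $e_t$. Then $J_Af(y(e_t))=(0,s(B(e_t),t))\in\{0\}\times G$, and $y(e_t)\to x$ as $t\to0$. □

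We apply this lemma to countably many sets. Choose $A$, a rational number $r>0$, and rational symmetric matrices $H_i^\nu\in\mathbb R^{n_\nu\times n_\nu}$ for all $\nu$ and $i\in I$. Let $G(A,r,H)$ consist of all $B$ such that, for every $\nu$, the matrix $b:=B_I^\nu$ is balanced and its rows $b_i^\top$ satisfy
$$\max_{i\in I}\big(b_i^\top u+u^\top H_i^\nu u\big)\ge0\qquad\text{for all }\|u\|\le r. \tag{3.2}$$
Each of these sets is semialgebraic, and we fix a decomposition of its closure according to Lemma 3.2. Let $\mathcal M$ be the countable family consisting of the resulting manifolds and all rank manifolds. It does not depend on the game.

**Condition 4.** *The game is transversal to $(A,M)$ at every point, for all $A\subseteq\{1,\dots,m\}$ and $M\in\mathcal M$.*

Countable unions of thin sets are thin, so Lemma 3.1 gives the following.

**Corollary 3.3.** *If $f\in C^{2,1}$, then $f+p$ satisfies Condition 4 for all $p\in\mathcal P$ outside a thin set.*

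By Lemma 2.3, the full row rank condition of [9] holds at every solution of the FJ system of these games.

## 4. Approximation of equilibria

Our first aim is to approximate firm equilibria by nondegenerate equilibria of the same game. We begin with a quadratic model for one player. The proof uses the exponential penalty [14] within the penalty approach to first- and second-order multiplier rules [1, 17]. This penalty gives positive multipliers for all functions and also gives an inequality on a ball of fixed radius.

**Lemma 4.1.** *Let $a\in\mathbb R^{(k+1)\times d}$ have rows $a_i^\top$, let $H_i$ be symmetric matrices, and let $r,\eta>0$. Suppose that*
$$\max_i\big(a_i^\top u+u^\top H_iu\big)\ge\eta\|u\|^2\qquad\text{for }\|u\|\le2r.$$
*Then $a$ is a limit of balanced matrices $b$ satisfying*
$$\max_i\big(b_i^\top u+u^\top H_iu\big)\ge0\qquad\text{for }\|u\|\le r. \tag{4.1}$$

*Proof.* Put $Q_i:=H_i-\frac\eta2\mathrm{Id}$ and $q_i(u):=a_i^\top u+u^\top Q_iu$. For $\tau>0$, let $v$ minimize $\sum_i\exp(q_i/\tau)$ on the closed ball of radius $2r$. Comparison with $0$ gives $\frac\eta2\|v\|^2\le\tau\log(k+1)$. Thus $v\to0$ as $\tau\to0$, and we take $\tau$ so small that $\|v\|\le r$.

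Define $\tilde a_i:=a_i+2Q_iv$ and $\mu_i:=\exp(q_i(v)/\tau)>0$. The first- and second-order necessary conditions at $v$ imply
$$\tilde a^\top\mu=0,\qquad \sum_i\mu_i\,w^\top Q_iw\ge0\quad\text{for }w\in\ker\tilde a. \tag{4.2}$$
For $\|u\|\le r$, the differences $q_i(v+u)-q_i(v)=\tilde a_i^\top u+u^\top Q_iu$ cannot all be negative, by the minimality of $v$. Therefore
$$\max_i\big(\tilde a_i^\top u+u^\top H_iu\big)\ge\tfrac\eta2\|u\|^2\qquad\text{for }\|u\|\le r. \tag{4.3}$$

We claim that (4.1) holds for all $b$ near $\tilde a$ with $b^\top\mu=0$. Otherwise there are such matrices $b^j\to\tilde a$ and vectors $u^j$ with $0<\|u^j\|\le r$ and
$$(b_i^j)^\top u^j+(u^j)^\top H_iu^j<0\qquad\text{for all }i. \tag{4.4}$$
By (4.3), $u^j\to0$. An accumulation point $w$ of $u^j/\|u^j\|$ satisfies $\tilde aw\le0$. Since $\tilde a^\top\mu=0$ and $\mu>0$, we get $\tilde aw=0$. Summing (4.4) with the weights $\mu_i$ removes the linear terms and yields $\sum_i\mu_iw^\top H_iw\le0$. This contradicts (4.2), because $H_i=Q_i+\frac\eta2\mathrm{Id}$.

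By the claim and Lemma 2.1(c), $\tilde a$ is a limit of balanced matrices satisfying (4.1). Finally, $\tilde a\to a$ as $\tau\to0$. □

In the rest of this section we use the remainders
$$\rho_i^\nu(y;u):=\varphi_i^\nu(y;u)-\varphi_i^\nu(y;0)-a_i^\nu(y)^\top u.$$

**Theorem 4.2.** *Let $f\in\mathcal D_K$ satisfy Condition 4. Then every firm equilibrium $x$ with active set $A$ belongs to $\operatorname{cl}R_A(f)$.*

*Proof.* Let $\kappa$ be the constant in the definition of firmness. For all $\nu$ and $i\in I$, choose a rational symmetric matrix $H_i^\nu$ within $\kappa/8$ of $\frac12\nabla_u^2\varphi_i^\nu(x;0)-\frac\kappa2\mathrm{Id}$.

Choose a rational $r>0$ so small that the closed ball of radius $2r$ around $x$ lies in $K$ and the constraints outside $A$ are negative on it. By continuity of the second-order derivatives, we may also assume that
$$\tfrac\kappa4\|u\|^2\le\rho_i^\nu(y;u)-u^\top H_i^\nu u\le\tfrac{3\kappa}4\|u\|^2 \tag{4.5}$$
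for all $y$ near $x$ and all $\|u\|\le2r$. Firmness and the upper bound in (4.5) give
$$\max_{i\in I}\big(a_i^\nu(x)^\top u+u^\top H_i^\nu u\big)\ge\tfrac\kappa4\|u\|^2\qquad\text{for }\|u\|\le2r.$$

Although the constraints are shared, the matrices $a^\nu(x)$ occupy disjoint entries of $f'(x)$. We can therefore apply Lemma 4.1 to each player separately and obtain $f'(x)\in\operatorname{cl}G(A,r,H)$. Condition 4 and Lemma 3.2 provide points $y^j\to x$ with $g_A(y^j)=0$ and $f'(y^j)\in G(A,r,H)$. For large $j$, they are feasible, have active set $A$, and satisfy Condition 1.

By (3.2) and the lower bound in (4.5), we have $\Delta_\nu(y^j;u)\ge\frac\kappa4\|u\|^2$ for $\|u\|\le r$. For deviations that stay in $K$ and satisfy $\|u\|\ge r$, we have $\Delta_\nu(y^j;u)\ge\kappa r^2/2$ once $j$ is large. Otherwise a passage to the limit would contradict the firmness of $x$. Since $K$ is bounded, $y^j$ is firm. Lemma 2.2 gives Condition 2, and Condition 3 is part of Condition 4. □

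We turn to weak equilibria. For $x\in\mathbb R^n$, let $q_x\in\mathcal P$ be the map all of whose components equal $\|\cdot-x\|^2$. Adding $\varepsilon q_x$ to a game increases $\Delta_\nu(x;u)$ by $\varepsilon\|u\|^2$. Thus it turns a weak equilibrium $x$ into a firm one. The next theorem shows that a whole cone of perturbations has a similar effect.

**Theorem 4.3.** *Let $f\in\mathcal D_K\cap C^{2,1}$ satisfy Condition 4, and let $x\in W_A(f)$. Then there are $c,C,\varepsilon_0>0$ with the following property. If $p\in\mathcal P$ satisfies $f+p\in\mathcal D_K$ and*
$$\|p-\varepsilon q_x\|\le c\varepsilon\qquad\text{for some }\varepsilon\in(0,\varepsilon_0),$$
*then $f+p$ has a firm equilibrium $y$ with active set $A$ and $\|y-x\|\le C\varepsilon$.*

*Proof.* Put $\delta:=\|p-\varepsilon q_x\|$. The constants $C$ below do not depend on $p$, $\varepsilon$, $u$, or $c\in(0,1]$, provided that $\varepsilon_0$ is small.

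*Step 1: Choice of $y$.* Fix $\nu$ and put $a:=a^\nu(x)$. By Tucker's theorem [21], there are $\mu\ge0$ and $w$ with $a^\top\mu=0$, $aw\le0$, and $\mu-aw>0$. Let $S=S_\nu\subseteq I$ be the support of $\mu$. After scaling $w$, we have
$$a_Sw=0,\qquad a_i^\top w\le-1\quad(i\in I\setminus S). \tag{4.6}$$
The set $S$ is nonempty because $x$ is a weak equilibrium.

Let $M$ be the rank manifold for $S_1,\dots,S_N$ through $f'(x)$. Near $(x,0)$, the inclusion
$$J_A(f+p)(y)\in\{0\}\times M$$
can be written as a $C^1$-equation in $(y,p)$. By Condition 4, its derivative with respect to $y$ is surjective. We restrict $y-x$ to a complement of the kernel of this derivative. The implicit function theorem then gives a locally unique $C^1$-solution $y=y(p)$.

Since $q_x$ and its derivative vanish at $x$, uniqueness implies $y(\varepsilon q_x)=x$. Hence $\|y-x\|\le C\delta$. For small $\varepsilon_0$, the point $y$ is feasible for $f+p$ and has active set $A$.

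*Step 2: Comparison of the two games.* Fix $\nu$ again. Write $\varphi_i$, $a_i$, $\rho_i$ for the deviation functions, gradients, and remainders of $f$ at $x$. Write $\psi_i$, $b_i$, $\sigma_i$ for those of $f+p$ at $y$. Comparing $f+p$ at $y$ with $f+\varepsilon q_x$ at $x$, we obtain for $\|u\|\le\operatorname{diam}K$
$$\big|\psi_i(u)-\varphi_i(u)-\varepsilon\|u\|^2\big|\le C\delta,\qquad \|b_i-a_i\|\le C\delta, \tag{4.7}$$
$$\big|\sigma_i(u)-\rho_i(u)-\varepsilon\|u\|^2\big|\le C\delta\|u\|^2. \tag{4.8}$$
Estimate (4.8) follows from the integral form of the remainder and the Lipschitz continuity of the second-order derivatives.

We show that $y$ is firm with constant $\varepsilon/2$. Suppose instead that some $u$ with $(y^\nu+u,y^{-\nu})\in K$ satisfies
$$\psi_i(u)<\tfrac\varepsilon2\|u\|^2\qquad(i=0,\dots,m). \tag{4.9}$$
Then $u\ne0$ because $\psi_0(0)=0$. Fix $r>0$, depending only on $f$ and $x$, such that $\varphi_i<0$ on the closed ball of radius $2r$ for all $i\notin I$. If $\|u\|\ge r$, then (4.7) gives $\varphi_i(u)\le-\varepsilon r^2/2+C\delta$ for all $i$. This is negative for small $c$, which contradicts $x\in W(f)$.

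*Step 3: Small deviations.* Let $\|u\|<r$. We construct a vector $u'$ with
$$\|u'-u\|\le C\delta\|u\|,\qquad a_i^\top u'\le b_i^\top u+C\delta\|u\|^2\quad(i\in I). \tag{4.10}$$

By (4.9), $b_i^\top u\le C\|u\|^2$ for $i\in I$. The choice of $y$ ensures that $b_S$ and $a_S$ have the same rank. So Lemma 2.1(b) provides a vector in $\ker b_S^\top$ within $C\delta$ of $\mu_S>0$. The numbers $b_i^\top u$, $i\in S$, thus have a vanishing weighted sum, with bounded weights that stay away from zero. Consequently, $\|b_Su\|\le C\|u\|^2$.

Write $u=u_1+u_2$, where $u_1$ is the orthogonal projection of $u$ onto $\ker b_S$. Let $\tilde u_1$ be the projection of $u_1$ onto $\ker a_S$. By Lemma 2.1(b),
$$\|u_2\|\le C\|u\|^2,\qquad \|\tilde u_1-u_1\|\le C\|(a_S-b_S)u_1\|\le C\delta\|u\|.$$
The vector $\tilde u:=\tilde u_1+u_2$ satisfies $a_S\tilde u=b_Su+(a_S-b_S)u_2$, and the last term has norm at most $C\delta\|u\|^2$. For $i\in I\setminus S$, we have $a_i^\top\tilde u\le b_i^\top u+C_1\delta\|u\|$ with a constant $C_1$. In view of (4.6), the vector $u':=\tilde u+C_1\delta\|u\|w$ satisfies (4.10).

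For small $\varepsilon_0$ we have $\|u'\|\le2\|u\|<2r$, so $\varphi_i(u')<0$ for $i\notin I$. Let $i\in I$. Since $\|\nabla\rho_i(v)\|\le C\|v\|$ for $\|v\|\le 2r$, we have $|\rho_i(u')-\rho_i(u)|\le C\delta\|u\|^2$. Then (4.8)–(4.10) give
$$\varphi_i(u')\le b_i^\top u+\rho_i(u)+C\delta\|u\|^2\le\psi_i(u)-(\varepsilon-C\delta)\|u\|^2<\big(C\delta-\tfrac\varepsilon2\big)\|u\|^2.$$
For small $c$, this is negative. Again we have a contradiction to $x\in W(f)$. □

## 5. Density of nondegenerate equilibria

The two approximation theorems now give the main result.

**Theorem 5.1.** *Let $f\in C^{2,1}$. Let $\mathcal P_0\subseteq\mathcal P$ be an open set such that the feasible sets $X(f+p)$, $p\in\mathcal P_0$, lie in a common bounded set.*

(a) *For all $p\in\mathcal P_0$ outside a thin set,*
$$W_A(f+p)\subseteq\operatorname{cl}R_A(f+p)\qquad\text{for every }A\subseteq\{1,\dots,m\}.$$
*In particular, $\operatorname{cl}R(f+p)=\operatorname{cl}E(f+p)=W(f+p)$.*

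(b) *For almost every $p\in\mathcal P_0$ and every $A$ with $k=|A|\le n$,*
$$\mathcal H^{d_k}\big(W_A(f+p)\setminus R_A(f+p)\big)=0.$$

*Proof.* Choose $K$ such that $f+p\in\mathcal D_K$ for all $p\in\mathcal P_0$. Let $\mathcal P_1$ be the set of those $p\in\mathcal P_0$ for which $f+p$ satisfies Condition 4. By Corollary 3.3, $\mathcal P_0\setminus\mathcal P_1$ is thin.

(a) Fix $A$ and an open ball $U\subset\mathbb R^n$ with rational center and radius. There are countably many such choices, so it suffices to prove that
$$\mathcal T:=\{p\in\mathcal P_1\mid W_A(f+p)\cap U\ne\emptyset,\ R_A(f+p)\cap U=\emptyset\}$$
is thin. By Theorem 4.2, no game $f+p$ with $p\in\mathcal T$ has a firm equilibrium with active set $A$ in $U$.

For $e$ in a countable dense subset of the unit sphere of $\mathcal P$ and for integers $j\ge1$, define
$$\mathcal C(e,j):=\{\pi\in\mathcal P\mid \|\pi\|<1/j,\ \ j\|\pi-\langle e,\pi\rangle e\|<\langle e,\pi\rangle\}.$$
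Let $p\in\mathcal T$ and $x\in W_A(f+p)\cap U$. Take $e$ close to $q_x/\|q_x\|$ and $j$ large. For every $\pi\in\mathcal C(e,j)$, we then have $p+\pi\in\mathcal P_0$, and Theorem 4.3 gives a firm equilibrium of $f+p+\pi$ with active set $A$ in $U$. Therefore
$$(p+\mathcal C(e,j))\cap\mathcal T=\emptyset. \tag{5.1}$$

We conclude by the standard cone argument for rectifiability, cf. [16, Chapter 15]. Suppose that two points of $\mathcal T$ satisfy (5.1) for the same pair $(e,j)$, and that their difference $\pi$ has norm less than $1/j$. Neither $\pi$ nor $-\pi$ lies in $\mathcal C(e,j)$, so $|\langle e,\pi\rangle|\le j\|\pi-\langle e,\pi\rangle e\|$. Hence $\mathcal T$ is a countable union of Lipschitz graphs over subsets of hyperplanes, and it is thin.

The last assertion of (a) follows because $R\subseteq E\subseteq W$ and $W$ is closed.

(b) Let $\Lambda$ consist of all $\pi\in\mathcal P$ whose $g_A$-components vanish at $0$ and for which each matrix $\pi'(0)_I^\nu$ has a nonzero nonnegative left null vector. Let $\Lambda^\circ\subseteq\Lambda$ be the subset on which all these matrices are balanced. Both sets are semialgebraic. By Lemma 2.1(b), $\Lambda^\circ$ is open in $\{\pi\mid J_A\pi(0)\in\{0\}\times M_A\}$. Thus $\mathbb R^n\times\Lambda^\circ$ is a manifold of dimension $D:=\dim\mathcal P+d_k$.

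The set $\Lambda^\circ$ is dense in $\Lambda$. Indeed, let $a^\top\mu=0$ with $\mu\ge0$ and $\sum_i\mu_i=1$. Choose a nearby $\tilde\mu>0$ with the same sum, replace each $a_i$ by $a_i-a^\top\tilde\mu$, and apply Lemma 2.1(c). It follows that $\mathbb R^n\times(\Lambda\setminus\Lambda^\circ)$ has dimension less than $D$.

The map $\Gamma(p,x):=(x,T_x(f+p))$ is locally Lipschitz continuous, and so is its inverse. Put
$$Y:=\{(p,x)\mid p\in\mathcal P_1,\ x\in W_A(f+p)\setminus R_A(f+p)\}.$$
Then $\Gamma(Y)\subseteq\mathbb R^n\times\Lambda$. By Lemma 2.2, any point of $Y$ that is mapped into $\mathbb R^n\times\Lambda^\circ$ belongs to the Borel set
$$Y':=\{(p,x)\mid p\in\mathcal P_0,\ x\in W_A(f+p),\ x\text{ is not firm}\}.$$
Each line $\{(p+tq_x,x)\mid t\in\mathbb R\}$ meets $Y'$ at most once. The map $\Gamma$ sends these lines to parallel lines along which only the Hessians change. Since $\Lambda^\circ$ places no restriction on the Hessians, Fubini's theorem shows that $\Gamma(Y')$ meets $\mathbb R^n\times\Lambda^\circ$ in a null set.

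Altogether, $\mathcal H^D(Y)=0$. Eilenberg's inequality [8, 2.10.25] gives
$$\int_{\mathcal P}^*\mathcal H^{d_k}\big(\{x\mid(p,x)\in Y\}\big)\,dp\le C\,\mathcal H^D(Y)=0,$$
which proves (b). □

**Remark 5.2.** Theorem 5.1 can be applied near any $f\in\mathcal D_K\cap C^{2,1}$ after a modification outside $K$. Add to $g_1$ a smooth nonnegative function that vanishes on $K$ and makes $g_1(x)/\|x\|^2$ tend to infinity. The feasible set and the equilibria do not change, and all small quadratic perturbations of the modified game belong to $\mathcal D_K$.

The dimension bound in (a) is sharp. For $m=1$ and $g_1(x)=\|x\|^2$, a hypersurface of small perturbations leaves exactly one feasible point. This point is an equilibrium that violates Condition 1.

We next pass to the space of games used in [4, 9].

**Corollary 5.3.** *For each $\varepsilon>0$, let $\mathcal D^\varepsilon$ consist of all $f\in\mathcal D_b$ such that every weak equilibrium has distance less than $\varepsilon$ from some nondegenerate equilibrium. Then $\mathcal D^\varepsilon$ is open and dense in $\mathcal D_b$. Hence $W(f)=\operatorname{cl}R(f)$ holds on a residual subset of $\mathcal D_b$.*

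*Proof.* Suppose that $f\in\mathcal D^\varepsilon\cap\mathcal D_K$ is not an interior point of $\mathcal D^\varepsilon$. Then there are $f^j\in\mathcal D_K$ converging to $f$ in $C^2(K)$, and points $x^j\in W(f^j)$ at distance at least $\varepsilon$ from every point of $R(f^j)$. Along a subsequence, $x^j\to x\in X(f)$. Moreover, $x\in W(f)$, since an inequality $\Delta_\nu(x;u)<0$ would persist for $f^j$ and $x^j$. Choose $\bar x\in R(f)$ with $\|x-\bar x\|<\varepsilon$. Proposition 2.4(b) yields a contradiction.

For density, it suffices to approximate smooth games $f\in\mathcal D_K$, since these are dense in $\mathcal D_K$ [10, Chapter 2]. Let $\hat f$ be the modification from Remark 5.2, and let $\chi$ be a smooth compactly supported function equal to $1$ on $K$. As $p\to0$, the games $f+\chi p$ converge to $f$ in the Whitney topology. For small $p$, the games $f+\chi p$ and $\hat f+p$ belong to $\mathcal D_K$ and agree on $K$. By Theorem 5.1(a), $f+\chi p\in\mathcal D^\varepsilon$ for almost all small $p$. □

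The following corollary answers the questions from the introduction.

**Corollary 5.4.** *Let $f\in\mathcal D_b$ satisfy $W(f)=\operatorname{cl}R(f)$, as do the games provided by Theorem 5.1(a) and Corollary 5.3.*

(a) *Every equilibrium is a limit of strict equilibria that satisfy the KKT conditions with strict complementarity.*

(b) *At an isolated equilibrium, either no constraint or exactly $n$ constraints are active.*

(c) *If $f\in C^{2,1}$, then every equilibrium is the $x$-part of a solution $z^*$ of (1.2) with the following property. Each neighborhood of $z^*$ contains a nonempty relatively open subset of $\Omega$ from which both Newton-type methods terminate at, or converge quadratically to, a solution whose $x$-part is a strict equilibrium.*

*Proof.* Assertion (a) follows from Conditions 1 and 2.

For (b), an isolated equilibrium must itself be nondegenerate, so $d_k=0$ by Proposition 2.4(c). Since $N\ge2$, formula (1.3) gives $d_k>0$ for $0<k<n$. It gives $d_k<0$ for $k>n$.

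For (c), take nondegenerate equilibria converging to the given one, together with multipliers as in Theorem 2.5. The multipliers are bounded, so a subsequence of these solutions converges to a solution $z^*$. Now apply Theorem 2.5 to each member of the subsequence. □

## 6. Limits of the density result

The first two examples use three players with variables $x^1=(v,w)$, $x^2=s$, $x^3=t$, and
$$\theta_1=h(v,s,t)-w,\quad \theta_2=-s,\quad \theta_3=-t,\quad g_1=w+s+t,\quad g_2=\|x\|^2-100. \tag{6.1}$$

Consider a game that is $C^2$-close to (6.1) on $[-30,30]^4$ and whose feasible points have norm less than $11$. For $|v|\le11$ and $|s|,|t|\le2$, solve $g_1=0$ for $w$ and substitute the result into $\theta_1$. This gives a reduced objective $\tilde h(v,s,t)$ that is $C^2$-close to $h+s+t$.

The three objectives decrease in $w$, $s$, and $t$, respectively, while $g_1$ increases in these variables. Thus, for $|v|\le2$ and $|s|,|t|\le1$, the corresponding point of $\{g_1=0\}$ is an equilibrium whenever $v$ minimizes $\tilde h(\cdot,s,t)$ on $[-11,11]$. The FJ points near such a point are characterized by $g_1=0$ and $\tilde h_v=0$. At these points, Condition 2 requires $\tilde h_{vv}>0$.

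**Example 6.1.** *Affine perturbations do not suffice in Theorem 5.1.* Take $h=-s^2v^2+tv$. After any small affine perturbation of all functions in (6.1), the reduced objective is $-s^2v^2+(t+\alpha)v$ plus terms independent of $v$, with a small constant $\alpha$. Near the origin, the FJ points form the surface $t+\alpha=2s^2v$. The equilibria are exactly its points with $s=0$, and none of them is nondegenerate. The FJ points with $s\neq0$ are not even locally optimal for player 1.

**Example 6.2.** *The inclusion $E(f)\subseteq\operatorname{cl}R(f)$ does not hold on any open and dense subset of $\mathcal D_b$.* Take $h=v^4+sv^2+tv$, and consider any game in a small Whitney neighborhood of (6.1). For $s,t\in[-1,1]$, let $V(s,t)\subset(-2,2)$ be the set of minimizers of $\tilde h(\cdot,s,t)$ on $[-11,11]$.

The graph of $V$ is compact. Since $\tilde h_{vt}>0$, we have $\max V(s,t')\le\min V(s,t)$ for $t<t'$. The sets $V(s,\pm1)$ are singletons, because $h(\cdot,s,\pm1)$ has a unique minimizer with positive second derivative.

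We first show that $\tilde h_{vv}=0$ at some minimizer. Suppose not, and let $Z$ be the set of $s\in[-1,1]$ for which some $V(s,t)$ has more than one element. Distinct minimizers cannot merge at a point with $\tilde h_{vv}>0$, so $Z$ is closed.

Let $s\in Z$, and choose a nonminimizer $v_0$ between two elements of some $V(s,t)$. By monotonicity, $v_0$ belongs to none of the sets $V(s,t')$ and lies between $V(s,1)$ and $V(s,-1)$. These properties persist for all $s'$ near $s$. If $V(s',\cdot)$ were single-valued, it would be continuous and would attain $v_0$. Hence $Z$ is open in $[-1,1]$. The same argument with $v_0=0$ gives $-1\in Z$, whereas $1\notin Z$ by strict convexity. This contradicts the connectedness of $[-1,1]$.

So there is $\bar y=(\bar v,\bar s,\bar t)$ with $\bar v\in V(\bar s,\bar t)$ and $\tilde h_{vv}(\bar y)=0$. Let $\tau$ be the second-order Taylor polynomial of $\tilde h$ at $\bar y$. Let $\chi:\mathbb R^3\to[0,1]$ be smooth, compactly supported, and equal to $1$ near $0$. With $y=(v,s,t)$, we add to $\theta_1$ the function
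$$\chi\big((y-\bar y)/\varepsilon\big)\,\big(\tau(y)-\tilde h(y)\big),$$
multiplied by a fixed cutoff function of $w$ that equals $1$ on $[-30,30]$. This perturbation tends to zero in the Whitney topology as $\varepsilon\to0$.

Since $\tau(\cdot,\bar s,\bar t)$ is constant, $\bar v$ remains a minimizer. The second $v$-derivative of the new reduced objective vanishes near $\bar y$. The corresponding equilibrium is therefore not a limit of nondegenerate equilibria. Thus games violating the inclusion are dense in a nonempty open set.

**Example 6.3.** *Even for an open set of quadratic perturbations, a strict equilibrium can have multipliers near which the FJ system yields no other equilibrium.* Let three players control the scalars $v$, $s$, $t$, with
$$\theta_1=-v^2-sv,\quad\theta_2=-s,\quad\theta_3=-t,\quad g_1=v^2+tv+s+t,\quad g_2=\|x\|^2-\tfrac14.$$
Consider any small quadratic perturbation, and put $a_0:=\partial_v\theta_1$ and $a_1:=\partial_vg_1$. For the unperturbed game, the Jacobian determinant of $(a_0,a_1,g_1)$ at the origin is $4$. Hence these three functions are local coordinates and have a common zero $x^*$ near the origin. On $\{g_1=0\}$,
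$$\varphi_0^1(x;u)=a_0u-\alpha u^2,\qquad \varphi_1^1(x;u)=a_1u+\beta u^2,$$
with constants $\alpha,\beta$ close to $1$.

At $x^*$, player 1 has only one feasible strategy, and the other two players are blocked by $g_1$. So $x^*$ is a strict equilibrium. Let $z^*$ be the solution of (1.2) over $x^*$ with $\mu^1=(\frac23,\frac13,0)$. It satisfies strict complementarity, and all $\mu_0^\nu$ are positive.

The solutions near $z^*$ form a surface parametrized by $a_1$ and $\lambda:=\mu_1^1/\mu_0^1$, which is close to $\frac12$. On this surface, $g_1=0$ and $a_0=-\lambda a_1$. If $a_1=0$, then $x=x^*$. Otherwise, $u=-a_1/\beta$ is a feasible deviation of player 1, and
$$\varphi_0^1(x;u)=\Big(\lambda-\frac\alpha\beta\Big)\frac{a_1^2}\beta<0.$$
Thus no solution near $z^*$ with $x\ne x^*$ yields an equilibrium. In particular, the conclusion of Theorem 5.1(a) cannot be extended from equilibria to all pairs of equilibria and multipliers.
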